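\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algo}[thm]{Algorithm}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\title{Duality of Geometric Tests for Forward-Flatness\\
at Singular Equilibria of Analytic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

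\begin{document}
\maketitle

\begin{abstract}
The two known geometric tests for forward-flatness of discrete-time systems, and
the duality between them, require that all occurring distributions and
codistributions have constant dimension. We extend both tests to every
equilibrium of an analytic submersive system, using modules of vector fields and
1-forms with generalized coefficients. The extended tests stop after finitely
many steps and are dual. They succeed if and only if the system has an analytic
flat output after finitely many redundant inputs have been added. In this case
they provide such a flat output, whose parameterization has the least possible
order. No inputs need to be added if the dimensions are constant. In general
they cannot be avoided: a rational system with three states and two inputs is
not forward-flat at the origin, but becomes forward-flat with one redundant
input.
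\end{abstract}

\section{Introduction}

Flatness goes back to the work of Fliess, L\'evine, Martin and Rouchon on
continuous-time systems \cite{FLMR}. The trajectories of a flat system are
parameterized by an output that can be prescribed freely, which is the basis of
many methods for planning and tracking. For discrete-time systems, shifts take
the place of derivatives. If only forward-shifts are admitted, one speaks of
forward-flatness. A wider notion with shifts in both directions is treated in
\cite{DKS}.

Building on the decomposition of \cite{KSD}, Kolar, Diwold and Sch\"oberl
\cite{KDS} characterized forward-flatness by a sequence of distributions
$E_0\subset E_1\subset\cdots$. A second characterization by codistributions
$P_1\supset P_2\supset\cdots$ was given in \cite{KSS}. Schrotshamer, Kolar and
Sch\"oberl \cite{SKS} then proved the duality $P_k=E_{k-1}^\perp$, which is the
starting point of this paper. Tests for backward-flatness followed in
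\cite{SKSback,KSSback}. This theory, including the latest contribution
\cite{KSSback}, rests on the assumption that dimensions and ranks are locally
constant. However, flatness is studied around a given equilibrium, and a single
product of two variables can make a rank drop there. What happens at nearby
regular points does not settle the question, see Section~\ref{sec:ex}. In
continuous time, the distinction between points where one flat output fails and
points where all of them fail has been studied by Kaminski, L\'evine and
Ollivier \cite{KLO}. We are not aware of a discrete-time test that applies at
such points.

In this paper the constant-dimension assumptions are removed for analytic
submersive systems. Each test keeps its three steps, but operates on a larger
class of objects. We obtain the following results.
\begin{enumerate}
\item[(a)] The two sequences become stationary and annihilate each other at
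every equilibrium (Theorem~\ref{thm:dual}). The duality also holds for smooth
systems under a finite generation condition, which is met if the dimensions are
constant. Thus it contains the main theorem of \cite{SKS}.
\item[(b)] The tests succeed exactly if the system has an analytic flat output
after adding redundant inputs, i.e., inputs that do not occur in its equations
(Theorem~\ref{thm:flat}). The proof constructs the flat output and gives a
sufficient number of such inputs, which is zero if the dimensions are constant.
For polynomial and rational systems, a failure of the tests also excludes smooth
flat outputs.
\item[(c)] The redundant inputs cannot be omitted from (b)
(Theorem~\ref{thm:sharp}). Hence no criterion that is insensitive to redundant
inputs, as those of \cite{KDS,KSS} are, can characterize forward-flatness itself
at all equilibria.
\end{enumerate}
Several of our tools are classical. Describing a singular foliation by a module
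of vector fields, and parameterizing it by the flows of generators, is standard,
see \cite{AS}. The duality between submodules and spaces of linear functionals
goes back to Macaulay's inverse systems and is used in linear systems theory in
\cite{Oberst}. The phenomenon in (c) is a nonlinear relative of stably free
modules that are not free, see \cite{Lam}.

Section~\ref{sec:sys} fixes the setting, and Section~\ref{sec:tests} introduces
the two tests. Their duality and their relation to flatness are proved in
Section~\ref{sec:dual}. Section~\ref{sec:further} deals with regular equilibria,
smooth flat outputs and the need for redundant inputs. Section~\ref{sec:ex}
contains examples.

\section{Discrete-time Systems and Forward-flatness}\label{sec:sys}

Let
\begin{equation}\label{eq:sys}
x^+=f(x,u),\qquad f(0,0)=0,\qquad \rank\partial_{(x,u)}f(0,0)=n,
\end{equation}
be a submersive system with $n\ge1$ states and $m$ inputs, whose equilibrium has
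been moved to the origin. All functions, maps and vector fields are germs at the
origin. They are \emph{real analytic} unless we say otherwise. Apart from
submersivity, no rank condition is imposed. As in \cite{SKS}, we use adapted
coordinates
\[
\theta=f(x,u),\qquad \xi=h(x,u),\qquad h(0,0)=0,
\]
on the manifold $\mathcal X\times\mathcal U$ of states and inputs. The state is
expressed in these coordinates as $x=g(\theta,\xi)$.

The ring of germs of functions of some variables $z$ is denoted by $\cO_z$, and
$\cO=\cO_{x,u}=\cO_{\theta,\xi}$. Vector fields on $\mathcal X$ are identified
with columns in $\cO_x^n$. For a submodule $\cM\subset\cO_z^n$ and a map $\psi$
into $z$-space with components in a ring of germs $S$, we write $S\cM(\psi)$ for
the submodule of $S^n$ generated by all $v\circ\psi$ with $v\in\cM$. The
$\cO$-module of vector fields on $\mathcal X\times\mathcal U$ is $\cV$, and
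$\cK=\spn\{\partial_\xi\}$. A vector field $a\partial_\theta+b\partial_\xi$,
with $a\in\cO^n$ and $b\in\cO^m$, is \emph{projectable} if $a$ depends only on
$\theta$. In this case $a$ is its pushforward.

The forward-shift $\delta$ acts on functions of finitely many of the variables
$x,u,u_{[1]},\ldots$ by the substitutions $x\mapsto f(x,u)$ and
$u_{[j]}\mapsto u_{[j+1]}$. We abbreviate $\delta^j(c)$ by $c_{[j]}$.

\begin{defn}\label{def:flat}
The system \eqref{eq:sys} is \emph{forward-flat} if there are $m$ functions
$y=\varphi(x,u,u_{[1]},\ldots)$, vanishing at the origin, and a map $F$ such
that $(x,u)=F(y,y_{[1]},\ldots,y_{[r]})$. Then $y$ is a \emph{flat output}. If
$\varphi$ and $F$ are only required to be smooth, we speak of a \emph{smooth
flat output}.
\end{defn}

By $\Sigma_s$ we denote the system $x^+=f(x,u)$ regarded as a system with the
$m+s$ inputs $(u,w)$. The \emph{redundant inputs} $w$ do not act on the state,
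and $\Sigma_0$ is \eqref{eq:sys}. We also need a notion that does not refer to
an output. Here $y,y_{[1]},\ldots$ are independent variables, and $\delta$
raises their index.

\begin{defn}\label{def:par}
A \emph{parameterization of order $r$} of \eqref{eq:sys} is a submersion
$F=(F_x,F_u)$ in the variables $y,\ldots,y_{[r]}$, with $\dim(y)$ arbitrary,
such that
\begin{equation}\label{eq:par}
F(0)=0,\qquad \delta(F_x)=f(F_x,F_u),\qquad \rank\partial_yF(0)=m .
\end{equation}
\end{defn}

The derivative $\partial_y$ refers to the unshifted variables only. The second
condition in \eqref{eq:par} shows that $F_x$ does not depend on $y_{[r]}$. The
next lemma collects known properties of flat outputs (cf.\ \cite{KSD,DKS}). We
include a proof since they are needed at the equilibrium itself.

\begin{lem}\label{lem:par}
Let $y$ be an analytic or smooth flat output of $\Sigma_s$, with
$(x,u,w)=(F_x,F_u,F_w)(y,\ldots,y_{[r]})$. Then the differentials of all
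components of $y,y_{[1]},\ldots$ are linearly independent at the origin, and
$(F_x,F_u)$ is an analytic or smooth parameterization of \eqref{eq:sys},
respectively.
\end{lem}

\begin{proof}
The differentials at the origin of all functions of $x,u,w,u_{[1]},w_{[1]},
\ldots$ form an $\RR[\delta]$-module. Its rank is $m+s$, because $\dd u,\dd w$
are independent over $\RR[\delta]$ and generate a submodule of finite
codimension. It is generated by the $m+s$ components of $\dd y$, which are
therefore a basis. This proves the first claim.

Consequently, every identity between the functions $y_{[j]}$ remains true when
they are treated as independent variables. In particular
$\delta(F_x)=f(F_x,F_u)$. The map $(F_x,F_u)$ is a submersion since $\dd x,\dd u$
are independent. Now express all arguments of $y=\varphi$ by the $y_{[j]}$ and
differentiate with respect to $y$. The shifted inputs do not contribute, so
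$\partial_y(F_x,F_u,F_w)$ has a left inverse. Hence $\partial_y(F_x,F_u)$ has
rank at least $m$. Its image lies in the $m$-dimensional kernel of
$\partial_{(x,u)}f$, because $\partial_y\delta(F_x)=0$.
\end{proof}

\section{Geometric Tests without Rank Assumptions}\label{sec:tests}

The two algorithms of this section follow those of \cite{KDS} and \cite{KSS} in
the form given in \cite{SKS}. The original sequences $E_k$, $D_k$ and $P_k$,
$P_k^+$ result if the same steps are performed with distributions and
codistributions of constant dimension.

\subsection{Test Based on Modules of Vector Fields}

\begin{algo}\label{alg:E}
Put $\cE_0=\spn\{\partial_u\}\subset\cV$ and $\Delta_0=0$. For $k\ge1$:
\begin{enumerate}
\item Let $\cD_{k-1}$ be the module generated by the projectable vector fields
in $\cE_{k-1}$.
\item Let $\Delta_k\subset\cO_x^n$ consist of the pushforwards of these vector
fields, with $\theta$ renamed as $x$.
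\item Let $\cE_k\subset\cV$ be generated by $\partial_u$ and all
$v(x)\partial_x$ with $v\in\Delta_k$.
\end{enumerate}
The algorithm stops at the first index $\bar k$ with
$\cE_{\bar k}=\cE_{\bar k-1}$.
\end{algo}

The $\theta$-components of the elements of $\cE_{k-1}$ form the module
\[
\cG_k=\partial_xf\cdot\cO\Delta_{k-1}(x)+\partial_uf\cdot\cO^m\subset\cO^n .
\]
Thus $\Delta_k$ is an $\cO_x$-module, and it is obtained by eliminating $\xi$:
\begin{align}
v\in\Delta_k
&\iff v(\theta)\in\cG_k\label{eq:rec}\\
&\iff \partial_\theta g\,v(\theta)+\partial_\xi g\,b\in\cO\Delta_{k-1}(g)
\quad\text{for some }b\in\cO^m.\label{eq:rec2}
\end{align}
All coefficients must be defined at the origin, so one may not divide by
functions that vanish there.

\begin{lem}\label{lem:nested}
The modules $\Delta_k$ are nested and closed under Lie brackets.
Algorithm~\ref{alg:E} stops, and $\Delta_k=\Delta_{\bar k-1}$ for all
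$k\ge\bar k$.
\end{lem}

\begin{proof}
The rule \eqref{eq:rec} is monotone and does not depend on $k$. Since
$\Delta_0=0$, the sequence is nested, and it is constant once two consecutive
terms agree. This happens because $\cO_x$ is Noetherian. If $\Delta_{k-1}$ is
closed under brackets, then so is $\cE_{k-1}$. The bracket of two projectable
vector fields projects to the bracket of their pushforwards, so $\Delta_k$ is
closed under brackets as well.
\end{proof}

\subsection{Test Based on Generalized Codistributions}

A module of vector fields is not determined by the ordinary 1-forms that
annihilate it. On the real line, for instance, they do not distinguish
$\spn\{z\partial_z\}$ from $\spn\{\partial_z\}$. We therefore admit more general
coefficients.

A \emph{generalized 1-form} is an $\RR$-linear functional $\omega$ on $\cV$. In
coordinates $z$ it can be written as $\omega=\sum_iT_i\,\dd z^i$ with linear
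functionals $T_i$ on $\cO$, where $\langle\omega,v\rangle=\sum_iT_i(v^i)$.
Typical coefficients are the Dirac functional at the origin and its derivatives.
The product with $c\in\cO$ and the Lie derivative along $\tilde v\in\cV$ are
defined by
\begin{equation}\label{eq:ops}
\langle c\,\omega,v\rangle=\langle\omega,cv\rangle,\qquad
\langle L_{\tilde v}\omega,v\rangle=-\langle\omega,[\tilde v,v]\rangle .
\end{equation}
Annihilators of submodules of $\cV$ and of sets of generalized 1-forms refer to
this pairing. A \emph{generalized codistribution} is a module $\cP$ of
generalized 1-forms that is closed in the topology of pointwise convergence,
that is, $\cP^{\perp\perp}=\cP$. It is \emph{$\cK$-invariant} if
$L_{\tilde v}\cP\subset\cP$ for all $\tilde v\in\cK$. Both properties are
preserved by intersections.

For an ordinary codistribution $P$ of constant dimension, let $[P]$ be the set
of all combinations of a basis of $P$ with generalized coefficients. Completing
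the basis to a coframe shows that $[P]$ is the annihilator of the module of
vector fields on which $P$ vanishes. In particular,
$[\spn\{\dd f\}]=\cK^\perp$.

\begin{algo}\label{alg:P}
Put $\cP_1=[\spn\{\dd x\}]$. For $k\ge1$:
\begin{enumerate}
\item Form $\cP_k\cap[\spn\{\dd f\}]$.
\item Let $\cP_{k+1}^+$ be the smallest $\cK$-invariant generalized
codistribution containing this intersection.
\item Let $\cP_{k+1}$ be the backward-shift of $\cP_{k+1}^+$, obtained by
writing it in adapted coordinates and renaming $(\theta,\xi)$ as $(x,u)$.
\end{enumerate}
The algorithm stops at the first index $k$ with $\cP_{k+1}=\cP_k$.
\end{algo}

Both recursions also make sense for a smooth system, with smooth germs
throughout.

\section{Duality of the Sequences}\label{sec:dual}

We first study how modules depend on parameters, and then relate the modules
$\Delta_k$ to invariance and to flatness. The main results follow in
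Subsection~\ref{sec:main}.

\subsection{Technical Results}

\begin{lem}\label{lem:tech}
\emph{(i)} For analytic or smooth germs, a finitely generated submodule of
$\cO^n$ that is stable under all $\partial_{\xi^j}$ is generated by columns that
depend only on $\theta$.

\emph{(ii)} For analytic germs or formal power series, let $\cM\subset\cO_z^n$
be a submodule and $a=\sum_\alpha a_\alpha(z)\lambda^\alpha\in\cO_{z,\lambda}^n$.
Then $a\in\cO_{z,\lambda}\cM$ if and only if $a_\alpha\in\cM$ for all $\alpha$.
\end{lem}

\begin{proof}
(i) Let the columns of $B$ be generators, so that $\partial_{\xi^j}B=BC_j$ with
square matrices $C_j$. As a function of $\tau\in[0,1]$, the matrix
$B(\theta,\tau\xi)$ solves the linear differential equation
$\dot B=B\sum_j\xi^jC_j(\theta,\tau\xi)$. Hence
$B(\theta,\xi)=B(\theta,0)U(\theta,\xi)$, where $U$ is the fundamental matrix at
$\tau=1$. As $U$ is invertible, the columns of $B(\theta,0)$ generate the same
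module.

(ii) Necessity follows by comparing coefficients. If all $a_\alpha$ lie in
$\cM$, then $a\in\cO_{z,\lambda}\cM+(\lambda)^c\cO_{z,\lambda}^n$ for every $c$.
Krull's intersection theorem for the Noetherian local ring $\cO_{z,\lambda}$
gives $a\in\cO_{z,\lambda}\cM$.
\end{proof}

The matrix of $\xi$-derivatives used in \cite{SKS} is replaced by
\[
\cN_k=\{a\in\cO^n:\ \partial_\xi^\alpha a\in\cG_k
\text{ for all multi-indices }\alpha\},
\]
which is a module by the Leibniz rule. In the analytic case it is always
finitely generated. We call a submodule $\cM\subset\cV$ $\cK$-invariant if
$[\cK,\cM]\subset\cM$.

\begin{prop}\label{prop:inv}
Let the system be analytic, or smooth with $\cN_k$ finitely generated. Then the
largest $\cK$-invariant submodule of $\cE_{k-1}+\cK$ is
\begin{equation}\label{eq:inv}
\cN_k\partial_\theta+\cK=\cO\Delta_k(\theta)\partial_\theta+\cK=\cD_{k-1}+\cK ,
\end{equation}
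and its intersection with $\cE_{k-1}$ is $\cD_{k-1}$.
\end{prop}

\begin{proof}
We have $\cE_{k-1}+\cK=\cG_k\partial_\theta+\cK$ and
\[
[c\,\partial_{\xi^j},\,a\partial_\theta+b\partial_\xi]
\equiv c\,(\partial_{\xi^j}a)\,\partial_\theta \pmod{\cK}.
\]
Therefore $\cN_k\partial_\theta+\cK$ is $\cK$-invariant and contains every other
$\cK$-invariant submodule of $\cE_{k-1}+\cK$. By Lemma~\ref{lem:tech}(i),
$\cN_k$ is generated by its $\xi$-independent elements. These are the
$\xi$-independent elements of $\cG_k$, so \eqref{eq:rec} gives the first
equality. The second one is the definition of $\Delta_k$. The last claim holds
because $\cD_{k-1}\subset\cE_{k-1}$ and all elements of $\cE_{k-1}\cap\cK$ are
projectable.
\end{proof}

In \cite{KDS,KSS}, the link to flatness is made by straightening out
distributions and decomposing the system. This is not possible here, since all
elements of $\Delta_1$ may vanish at the origin. We give direct arguments for
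both directions.

\begin{prop}\label{prop:nec}
If \eqref{eq:sys} has a parameterization of order $r$, then $\Delta_r=\cO_x^n$.
The same holds if formal power series are used both in
Definition~\ref{def:par} and in \eqref{eq:rec}.
\end{prop}

\begin{proof}
Let $S$ and $S'$ be the rings of germs (or of formal series) in
$y,\ldots,y_{[r]}$ and in $y,\ldots,y_{[r-1]}$. We show for $k=0,\ldots,r$ that
\begin{equation}\label{eq:claim}
\text{the columns of }\partial_{y_{[r-k]}}F_x\text{ lie in }S'\Delta_k(F_x).
\end{equation}
For $k=0$ these columns are zero. Let $k\ge1$ and $j=r-k$. Differentiating the
identity in \eqref{eq:par} with respect to $y_{[j+1]}$ gives
\[
\delta(\partial_{y_{[j]}}F_x)
=\partial_xf(F)\,\partial_{y_{[j+1]}}F_x+\partial_uf(F)\,\partial_{y_{[j+1]}}F_u .
\]
By the induction hypothesis, each column $a$ of the left-hand side lies in
$S\cG_k(F)$.

We now choose coordinates for $S$. The functions $\theta=f(F)=\delta(F_x)$ have
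independent differentials and depend only on $y_{[1]},\ldots,y_{[r]}$. Complete
them by functions $\lambda$ to coordinates on the space of these variables.
Because $\partial_y\theta=0$ and $\rank\partial_yF(0)=m$, the functions
$\xi=h(F)$ satisfy $\rank\partial_y\xi(0)=m$. Hence
$(\theta,\xi,\lambda,\lambda')$ are coordinates for $S$, where $\lambda'$
consists of suitable components of $y$. In these coordinates $F$ is the
projection onto $(\theta,\xi)$.

Since $a$ does not depend on $y$, it has the form
$a=\sum_\alpha a_\alpha(\theta)\lambda^\alpha$. Lemma~\ref{lem:tech}(ii) with
$z=(\theta,\xi)$ and the parameters $(\lambda,\lambda')$ yields
$a_\alpha(\theta)\in\cG_k$, that is, $a_\alpha\in\Delta_k$. The same lemma with
$z=\theta$ now yields $a\in\cO_{\theta,\lambda}\Delta_k(\theta)$. As
$\cO_{\theta,\lambda}=\delta(S')$, a backward-shift proves \eqref{eq:claim}.

Since $F_x$ is a submersion, \eqref{eq:claim} shows that the values of
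$\Delta_r$ at the origin span $\RR^n$. So $\Delta_r$ contains a basis of
$\cO_x^n$.
\end{proof}

For the converse, let $\mu_k$ be the minimal number of generators of the
$\cO_x$-module $\Delta_k/\Delta_{k-1}$. The idea is to describe the state by the
flow times of all these generators. There may be more than $n$ of them, and the
surplus is supplied by the redundant inputs.

\begin{prop}\label{prop:suf}
Let $\Delta_r=\cO_x^n$ and $s=\mu_1+\cdots+\mu_r-n$. Then $s\ge0$, and
$\Sigma_s$ has a flat output $y=\varphi(x,u,w,w_{[1]})$ such that $x,u,w$ are
functions of $y,\ldots,y_{[r]}$.
\end{prop}

\begin{proof}
Put $N=\mu_1+\cdots+\mu_r$. Choose vector fields $v_1,\ldots,v_N$ and levels
$1\le\ell(1)\le\cdots\le\ell(N)\le r$ such that, for each $k$, the $v_i$ with
$\ell(i)\le k$ generate $\Delta_k$. With $e^{\tau v}$ denoting the flow of $v$,
define
\[
\Phi(x,t)=e^{t^Nv_N}\circ\cdots\circ e^{t^1v_1}(x),\qquad t=(t^1,\ldots,t^N).
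\]

\emph{Step 1.} We show that there are functions $C_l^j(x,t)$ with
\begin{equation}\label{eq:C}
\partial_x\Phi\;v_l(x)=\sum_{j:\ \ell(j)\le\ell(l)}C_l^j\,\partial_{t^j}\Phi,
\qquad l=1,\ldots,N .
\end{equation}
The vector field $\tilde v_j=(\partial_x\Phi)^{-1}\partial_{t^j}\Phi$ is the
pullback of $v_j$ by $e^{t^{j-1}v_{j-1}}\circ\cdots\circ e^{t^1v_1}$. Its Taylor
coefficients with respect to $t$ are constant multiples of the iterated brackets
$\mathrm{ad}_{v_1}^{\alpha_1}\cdots\mathrm{ad}_{v_{j-1}}^{\alpha_{j-1}}v_j$,
which lie in $\Delta_{\ell(j)}$ by Lemma~\ref{lem:nested}. By
Lemma~\ref{lem:tech}(ii), $\tilde v_j$ is a combination of the $v_l$ with
$\ell(l)\le\ell(j)$, with coefficients $c_j^l(x,t)$. Since $\tilde v_j=v_j$ at
$t=0$, we can write
\[
\tilde v_j=v_j+\sum_{l:\ \ell(l)\le\ell(j)}
\bigl(c_j^l(x,t)-c_j^l(x,0)\bigr)v_l .
\]
For each $k$, the equations with $\ell(j)\le k$ have a square coefficient matrix
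that is the identity at $t=0$. Inverting it gives \eqref{eq:C}.

\emph{Step 2.} We lift the $v_i$ to vector fields that preserve the map
\[
G(\theta,\xi,t)=\Phi(g(\theta,\xi),t).
\]
By \eqref{eq:rec2}, there are $b_i\in\cO^m$ and $\gamma_i^l\in\cO$ with
\[
\partial_\theta g\,v_i(\theta)+\partial_\xi g\,b_i
=\sum_{l:\ \ell(l)<\ell(i)}\gamma_i^l\,v_l(g).
\]
Together with \eqref{eq:C}, this shows that
\[
\hat v_i=v_i(\theta)\partial_\theta+b_i\partial_\xi
-\sum_{j,l:\ \ell(j)\le\ell(l)<\ell(i)}\gamma_i^l\,C_l^j(g,t)\,\partial_{t^j}
\]
satisfies $\hat v_i(G)=0$. For small $\tau\in\RR^N$, the local diffeomorphism
$\Psi_\tau=e^{\tau^N\hat v_N}\circ\cdots\circ e^{\tau^1\hat v_1}$ of
$(\theta,\xi,t)$-space therefore has the following properties.
\begin{enumerate}
\item[(A)] $G\circ\Psi_\tau=G$.
\item[(B)] The $\theta$-component of $\Psi_\tau$ is $\Phi(\theta,\tau)$.
\item[(C)] The $t^j$-component of $\Psi_\tau^{-1}$ involves $\tau^i$ only if
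$\ell(i)>\ell(j)$.
\end{enumerate}
To see (C), note that in
$\Psi_\tau^{-1}=e^{-\tau^1\hat v_1}\circ\cdots\circ e^{-\tau^N\hat v_N}$ the
flows with $\ell(i)\le\ell(j)$ are applied last, and that they leave $t^j$
unchanged.

\emph{Step 3.} The matrix $\partial_t\Phi(0,0)=[v_1(0)\ \cdots\ v_N(0)]$ has
rank $n$. Hence $s=N-n\ge0$, and there is a set $J$ of $s$ indices such that the
equation $\Phi=0$ can be solved for the $t^j$ with $j\notin J$. Writing
$t^J=(t^j)_{j\in J}$, we obtain a map $\rho$ with $\rho^J(x,w)=w$ and
\[
\Phi(x,t)=0\iff t=\rho(x,t^J).
\]
For the system $\Sigma_s$, define the functions $t=\rho(x,w)$. Their shifts are
$t_{[1]}=\rho(\theta,w_{[1]})$. Put
\begin{equation}\label{eq:y}
(\tilde\theta,\tilde\xi,\tilde t)=\Psi_{t_{[1]}}(\theta,\xi,t),\qquad
y=(\tilde\xi,\tilde t^J).
\end{equation}
Then $y$ consists of $m+s$ functions of $x,u,w,w_{[1]}$ that vanish at the
origin. By (B), we have $\tilde\theta=\Phi(\theta,t_{[1]})=0$. By (A),
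\[
\Phi(g(0,\tilde\xi),\tilde t)=G(\theta,\xi,t)=\Phi(x,t)=0 ,
\]
so $\tilde t=\rho(g(0,\tilde\xi),\tilde t^J)$ is a function of $y$. Thus
\begin{equation}\label{eq:back}
(\theta,\xi,t)=\Psi_{t_{[1]}}^{-1}(0,\tilde\xi,\tilde t)
\end{equation}
is a function of $y$ and $t_{[1]}$.

By (C), equation \eqref{eq:back} expresses $t^j$ by $y$ and by the $t^i_{[1]}$
of strictly higher level. Descending induction on the level shows that $t^j$ is
a function of $y,\ldots,y_{[r-\ell(j)]}$. Hence $t$, and with it $w=t^J$, is a
function of $y,\ldots,y_{[r-1]}$. Inserting this into \eqref{eq:back} expresses
$(\theta,\xi)$, and therefore $(x,u)$, by $y,\ldots,y_{[r]}$.
\end{proof}

\subsection{Main Results}\label{sec:main}

\begin{thm}\label{thm:dual}
Let the submersive system \eqref{eq:sys} be analytic, or let it be smooth with
all modules $\cN_k$ finitely generated. Then the sequences of
Algorithms~\ref{alg:E} and~\ref{alg:P} satisfy
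\[
\cP_k=\cE_{k-1}^\perp,\qquad \cE_{k-1}=\cP_k^\perp,\qquad
\cP_{k+1}^++\cP_k=\cD_{k-1}^\perp
\]
for all $k\ge1$. In the analytic case, both algorithms stop at the same finite
index $\bar k$.
\end{thm}

\begin{proof}
A vector outside a linear subspace can be separated from it by a linear
functional, so $\cM^{\perp\perp}=\cM$ for every submodule $\cM\subset\cV$. Thus
$\cM\mapsto\cM^\perp$ is an inclusion-reversing bijection from the submodules of
$\cV$ onto the generalized codistributions. By \eqref{eq:ops}, $\cM$ is
$\cK$-invariant if and only if $\cM^\perp$ is.

Clearly $\cP_1=\cE_0^\perp$. Assume $\cP_k=\cE_{k-1}^\perp$. Then the
intersection in the first step of Algorithm~\ref{alg:P} is
$(\cE_{k-1}+\cK)^\perp$. By the above bijection, $\cP_{k+1}^+$ is the
annihilator of the largest $\cK$-invariant submodule of $\cE_{k-1}+\cK$.
Proposition~\ref{prop:inv} gives
\[
\cP_{k+1}^+=\bigl(\cO\Delta_k(\theta)\partial_\theta+\cK\bigr)^\perp
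=(\cD_{k-1}+\cK)^\perp .
\]
Renaming $(\theta,\xi)$ as $(x,u)$ turns
$\cO\Delta_k(\theta)\partial_\theta+\cK$ into $\cE_k$. Hence
$\cP_{k+1}=\cE_k^\perp$, which proves the first two identities. For the third,
take annihilators in $\cD_{k-1}=\cE_{k-1}\cap(\cD_{k-1}+\cK)$. In the algebraic
dual of a vector space, the annihilator of the intersection of two subspaces is
the sum of their annihilators. The last statement follows from
Lemma~\ref{lem:nested}.
\end{proof}

In particular, the $\cP_k$ do not depend on the choice of $h$. The next theorem
identifies the property that the two tests decide.

\begin{thm}\label{thm:flat}
For an analytic submersive system \eqref{eq:sys}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cE_{\bar k-1}=\cV$.
\item[(ii)] $\cP_{\bar k}=0$.
\item[(iii)] For some $s\ge0$, the system $\Sigma_s$ has an analytic flat
output.
\item[(iv)] The system has an analytic parameterization.
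\end{enumerate}
If they hold, the least order of an analytic parameterization is $\bar k-1$. It
is attained by a flat output $y=\varphi(x,u,w,w_{[1]})$ of $\Sigma_s$ with
\begin{equation}\label{eq:s}
s=\mu_1+\cdots+\mu_{\bar k-1}-n .
\end{equation}
\end{thm}

\begin{proof}
Conditions (i) and (ii) are equivalent by Theorem~\ref{thm:dual}. By
Lemma~\ref{lem:nested}, (i) means that $\Delta_r=\cO_x^n$ for some $r$, and then
$\bar k-1$ is the least such $r$. Now (i) implies (iii) by
Proposition~\ref{prop:suf}, (iii) implies (iv) by Lemma~\ref{lem:par}, and (iv)
implies (i) by Proposition~\ref{prop:nec}. The same two propositions give the
statements on the order and on $s$.
\end{proof}

\section{Further Properties}\label{sec:further}

We first verify that the known results are special cases. Call the equilibrium
\emph{regular} if, in each step of the test of \cite{KSS}, two codistributions
have constant dimension near it: the pointwise intersection
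$P_k\cap\spn\{\dd f\}$, and the span $P_{k+1}^+$ of its sections and their
iterated Lie derivatives along $\partial_\xi$. These conditions are among the
standing assumptions of \cite{KSS}, on which \cite{SKS} builds. For ordinary
distributions and codistributions, $\perp$ denotes the pointwise annihilator.

\begin{prop}\label{prop:reg}
At a regular equilibrium of a smooth or analytic system, all $\cN_k$ are
finitely generated, $\cE_k$ is the module of sections of $E_k$, and
$\cP_k=[P_k]$. Theorem~\ref{thm:dual} then reduces to the duality
$P_k=E_{k-1}^\perp$ of \cite{SKS}.
\end{prop}

\begin{proof}
Assume that $E_{k-1}=P_k^\perp$ and that $\cE_{k-1}$ is its module of sections.
This holds for $k=1$. Let $\omega^1,\omega^2,\ldots$ be a basis of
$P_k\cap\spn\{\dd f\}$. By regularity, $\cE_{k-1}+\cK$ consists of all vector
fields on which the $\omega^i$ vanish. The Leibniz rule and induction on
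$|\alpha|$ show that
\[
\omega^i\bigl((\partial_\xi^\alpha a)\partial_\theta\bigr)=0
\ \text{ for all }i,\alpha
\quad\iff\quad
(L_{\partial_\xi}^\alpha\omega^i)(a\partial_\theta)=0\ \text{ for all }i,\alpha .
\]
So $\cN_k\partial_\theta+\cK$ is the module of sections of $(P_{k+1}^+)^\perp$,
and $\cN_k$ is finitely generated. The sum of $(P_{k+1}^+)^\perp$ and $E_{k-1}$
is $E_{k-1}+\spn\{\partial_\xi\}$, so their intersection has constant dimension.
By Proposition~\ref{prop:inv}, the sections of this intersection form the module
$\cD_{k-1}$. It is therefore the largest projectable subdistribution $D_{k-1}$
of $E_{k-1}$. Renaming the coordinates in \eqref{eq:inv} shows that $\cE_k$ is
the module of sections of both $E_k$ and $P_{k+1}^\perp$. This completes the
induction, and Theorem~\ref{thm:dual} gives $\cP_k=\cE_{k-1}^\perp=[P_k]$.
\end{proof}

\begin{cor}\label{cor:zero}
Let the system be analytic, and suppose that each $\Delta_k$ is generated by
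vector fields that are linearly independent at the origin. Then the conditions
of Theorem~\ref{thm:flat} are equivalent to the forward-flatness of
\eqref{eq:sys} itself.
\end{cor}

\begin{proof}
A basis of $\Delta_{k-1}$ can be completed to a basis of $\Delta_k$. Hence
$\mu_k=\rank\Delta_k-\rank\Delta_{k-1}$, and \eqref{eq:s} gives $s=0$.
\end{proof}

By Proposition~\ref{prop:reg}, this covers the criteria of \cite{KDS,KSS} for
analytic systems. It also applies at some singular equilibria, see
Section~\ref{sec:ex}.

Next we turn to smooth flat outputs. Let $\RR\langle z\rangle$ be the ring of
algebraic power series, i.e., of formal series that are algebraic over $\RR[z]$.
Such series converge. We use the following result
\cite[Proposition~3.3]{CPR}, which is attributed there to Bierstone and Milman:
for every submodule $\cM\subset\RR\langle\theta,\xi\rangle^n$,
\begin{equation}\label{eq:elim}
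\bigl(\RR[[\theta,\xi]]\,\cM\bigr)\cap\RR[[\theta]]^n
=\RR[[\theta]]\,\bigl(\cM\cap\RR\langle\theta\rangle^n\bigr).
\end{equation}

\begin{prop}\label{prop:alg}
Let the components of $f$ be algebraic power series, for instance polynomials or
rational functions defined at the origin. If \eqref{eq:sys} has a smooth
parameterization of order $r$, then $\Delta_r=\cO_x^n$. Hence, for such systems,
Theorem~\ref{thm:flat} also holds with smooth flat outputs and smooth
parameterizations.
\end{prop}

\begin{proof}
Choose $\xi$ among the coordinates $(x,u)$, so that the change to adapted
coordinates is algebraic in both directions. Let $\Delta_k^{\rm a}$ and
$\Delta_k^{\rm f}$ be defined by \eqref{eq:rec} over algebraic and over formal
power series. By induction, $\Delta_k^{\rm a}\subset\Delta_k$. If
$\Delta_{k-1}^{\rm a}$ generates $\Delta_{k-1}^{\rm f}$, then the algebraic
version of $\cG_k$ generates the formal one, and \eqref{eq:elim} shows that
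$\Delta_k^{\rm a}$ generates $\Delta_k^{\rm f}$. So this holds for all $k$.

The Taylor series of a smooth parameterization is a formal one. By
Proposition~\ref{prop:nec}, the values of $\Delta_r^{\rm f}$ at the origin span
$\RR^n$. The same is then true for $\Delta_r^{\rm a}$ and for $\Delta_r$. The
last claim follows with Lemma~\ref{lem:par}.
\end{proof}

When all ranks are constant, redundant inputs have no influence on
forward-flatness \cite{KSD,KSS}. One might therefore expect that $s=0$ is always
possible in Theorem~\ref{thm:flat}. This is not the case.

\begin{thm}\label{thm:sharp}
For the system
\begin{equation}\label{eq:counter}
x^{1,+}=x^1+x^2,\qquad x^{2,+}=\frac{x^3+x^2u^1}{1+u^2},\qquad x^{3,+}=u^1 ,
\end{equation}
$\Sigma_1$ is forward-flat at the origin, whereas $\Sigma_0$ has neither an
analytic nor a smooth flat output there.
\end{thm}

\begin{proof}
With $(p,q,z)=(x^1,x^2,x^3)$ and $\nu=1+u^2$, the system reads
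\begin{equation}\label{eq:counter2}
q=p_{[1]}-p,\qquad z+qz_{[1]}=q_{[1]}\nu,\qquad u^1=z_{[1]} .
\end{equation}
For $\Sigma_1$, put $e=z+qw$ and
\[
y^1=p,\qquad y^2=u^2+qw_{[1]},\qquad y^3=w-e_{[1]} .
\]
Then \eqref{eq:counter2} gives $e=q_{[1]}(1+y^2)+qy^3$. Hence $p$, $q$, $e$,
$w=y^3+e_{[1]}$, $z=e-qw$, $u^1=z_{[1]}$ and $u^2=y^2-qw_{[1]}$ are, in this
order, expressed by $y$ and its forward-shifts.

Now suppose that $\Sigma_0$ has a smooth flat output $y=(y^1,y^2)$. We pass to
Taylor series and work in the ring $R=\bigcup_j\RR[[x,u,\ldots,u_{[j]}]]$. By
Lemma~\ref{lem:par}, also $R=\bigcup_j\RR[[y,\ldots,y_{[j]}]]$. A third system
of coordinates is $(q,u^2,x_{[1]},u_{[1]},u_{[2]},\ldots)$, in which $\delta(R)$
consists of the series that do not involve $q$ and $u^2$. It shows that $\delta$
is injective, that $q$ and $q_{[1]}$ are non-associate primes, that $q_{[1]}$
divides $c_{[1]}$ only if $q$ divides $c$, and that
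\begin{equation}\label{eq:cap}
\delta(R)\cap qR=0 .
\end{equation}

Let $A$ be the ring of polynomials $\sum_jc_j\delta^j$ over $R$ with the rule
$\delta c=c_{[1]}\delta$. Degrees add under multiplication in $A$. The 1-forms
with coefficients in $R$ form a left $A$-module $\Omega$. We describe the set
\[
H=\{\phi:\Omega\to A\ \ A\text{-linear}:\ \phi(\dd p)=0\}
\]
in two ways. For $\phi\in H$, let $I(\phi)$ be the set of the coefficients of
$\delta^0$ in all $\phi(\omega)$, $\omega\in\Omega$. Taking this coefficient is
a ring homomorphism from $A$ onto $R$. So $I(\phi)$ is an ideal of $R$, and it
can be computed from any set of generators of $\Omega$.

\emph{Step 1: description by the system equations.} The module $\Omega$ is
generated by $\dd x,\dd u$, subject only to the relations $\delta\,\dd x=\dd f$.
By \eqref{eq:counter2}, the quotient $\Omega/A\,\dd p$ is generated by $\dd z$
and $\dd\nu$ with the single relation
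\begin{equation}\label{eq:rel}
(1+q\delta)\,\dd z=q_{[1]}\,\dd\nu .
\end{equation}
Hence the elements of $H$ correspond to the pairs
$(\zeta,\eta)=(\phi(\dd z),\phi(\dd\nu))\in A^2$ with
$(1+q\delta)\zeta=q_{[1]}\eta$. Let $H_0$ be the subset with $\zeta\in R$. For
its elements, $q_{[1]}$ divides both $\zeta$ and $q\zeta_{[1]}$. Therefore $H_0$
consists exactly of the pairs
\begin{equation}\label{eq:H0}
\zeta=qq_{[1]}\kappa,\qquad \eta=q\kappa+qq_{[2]}\kappa_{[1]}\delta
\qquad(\kappa\in R),\qquad\text{and then}\quad I(\phi)=q\kappa R .
\end{equation}

\emph{Step 2: description by the flat output.} The module $\Omega$ is free with
basis $\dd y^1,\dd y^2$. So an $A$-linear map $\phi$ is given by two arbitrary
elements $\phi^i=\phi(\dd y^i)=\sum_j\phi^i_j\delta^j$. It belongs to $H$ if and
only if
\begin{equation}\label{eq:H}
\sum_{i=1}^2\ \sum_{a+j=k}\frac{\partial p}{\partial y^i_{[a]}}\,
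\delta^a(\phi^i_j)=0\qquad\text{for all }k\ge0 .
\end{equation}
By \eqref{eq:rel} and its shifts, there are $c\in R\setminus\{0\}$ and
$\beta_1,\beta_2\in A$ with $c\,\dd y^i\equiv\beta_i\,\dd z$ modulo $A\,\dd p$.
Thus $c\,\phi^i=\beta_i\zeta$ for all $\phi\in H$. The $\beta_i$ are not both
zero, since $H\ne0$. Comparing degrees, we obtain
\begin{equation}\label{eq:deg}
H_0=\{\phi\in H:\ \max_i\deg\phi^i\le\max_i\deg\beta_i\}.
\end{equation}

\emph{Step 3: the contradiction.} Among the variables $y^i_{[a]}$ on which $p$
depends, let $y^l_{[\sigma]}$ be one with the highest shift. For $j\ge0$, put
$X_j=\partial/\partial y^l_{[\sigma+1+j]}$. These derivations annihilate $p$ and
all its partial derivatives, and $X_{a+j}\circ\delta^a=\delta^a\circ X_j$ on
$R$. Applying $X_k$ to the $k$th equation in \eqref{eq:H} shows that, for
$\phi\in H$, the elements
\[
\psi^i=\sum_jX_j(\phi^i_j)\,\delta^j,\qquad i=1,2,
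\]
define a map $\psi\in H$. By \eqref{eq:deg}, $\phi\in H_0$ implies
$\psi\in H_0$.

Take the element $\phi\in H_0$ with $\kappa=1$. By \eqref{eq:H0}, the
coefficients $\phi^1_0,\phi^2_0$ generate $qR$, and
$X_0(\phi^i_0)\in I(\psi)\subset qR$. Writing $q$ as a combination of
$\phi^1_0,\phi^2_0$ and applying $X_0$, we get $X_0(q)\in qR$. On the other
hand,
\[
X_0(q)=X_0(p_{[1]}-p)=\delta\bigl(\partial p/\partial y^l_{[\sigma]}\bigr)
\]
is a nonzero element of $\delta(R)$. This contradicts \eqref{eq:cap}.
\end{proof}

\section{Examples}\label{sec:ex}

The first example shows what the tests detect at a singular equilibrium. The
second one concerns the number of steps.

\subsection{Two Systems with the Same Generic Behavior}

The system
\begin{equation}\label{eq:ex1}
x^{1,+}=x^2+u^1u^2,\qquad x^{2,+}=u^1
\end{equation}
has a reachable linearization at the origin. For $u^1\ne0$ the matrix
$\partial_uf$ is invertible, so the tests of \cite{KDS,KSS} succeed in one step
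at equilibria arbitrarily close to the origin. With $\xi=(x^1,u^2)$ we have
$g=(\xi^1,\theta^1-\xi^2\theta^2)$.

\subsubsection{Test Based on Modules}

If $\Delta_{k-1}$ consists of all vector fields with components in an ideal $I$,
then \eqref{eq:rec2} requires that $v^1(\theta)-\xi^2v^2(\theta)$ lies in the
ideal generated by $\theta^2$ and $I\circ g$. For $k=1,2,3$ this ideal is
$(\theta^2)$, $(\theta^1,\theta^2)$ and $(\theta^1,\theta^2,\xi^1)$. We obtain
\[
\Delta_1=\spn\{x^2\partial_{x^1},\,x^2\partial_{x^2}\},\qquad
\Delta_2=\Delta_3=\spn\{x^i\partial_{x^j}:\ i,j=1,2\}.
\]
By Proposition~\ref{prop:alg}, no system $\Sigma_s$ has a smooth flat output at
the origin.

\subsubsection{Test Based on Generalized Codistributions}

No nonzero ordinary 1-form annihilates $\cE_1$, so ordinary codistributions miss
this obstruction. Consider instead the functionals $\varepsilon(c)=c(0)$ and
$\varepsilon'(c)=\partial_{u^2}c(0)=\partial_{\xi^2}c(0)$. From
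$\dd x^2=\dd\theta^1-\xi^2\dd\theta^2-\theta^2\dd\xi^2$ and \eqref{eq:ops} we
get
\[
\varepsilon\,\dd x^2=\varepsilon\,\dd\theta^1,\qquad
\varepsilon'\dd x^2=\varepsilon'\dd\theta^1-\varepsilon\,\dd\theta^2,\qquad
L_{\partial_{\xi^2}}(\varepsilon\,\dd\theta^i)=-\varepsilon'\dd\theta^i .
\]
Suppose that $\varepsilon\,\dd x^2$ and $\varepsilon'\dd x^2$ lie in $\cP_k$, as
they do for $k=1$. Both also lie in $[\spn\{\dd f\}]$. By invariance,
$\cP_{k+1}^+$ contains $\varepsilon'\dd\theta^1$, hence
$\varepsilon\,\dd\theta^2$, and hence $\varepsilon'\dd\theta^2$. After the
backward-shift, $\cP_{k+1}$ again contains $\varepsilon\,\dd x^2$ and
$\varepsilon'\dd x^2$. So $\cP_k\ne0$ for all $k$, in accordance with
Theorem~\ref{thm:dual}.

\subsubsection{Comparison}

If the term $u^1u^2$ in \eqref{eq:ex1} is replaced by $x^1u^2$, the
linearization at the origin stays the same. The matrix $\partial_uf$ is still
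generically invertible and singular at the origin. Now
$g=(\xi^1,\theta^1-\xi^1\xi^2)$, and \eqref{eq:rec2} gives
\[
\Delta_1=\spn\{\partial_{x^2}\},\qquad
\Delta_2=\spn\{\partial_{x^1},\partial_{x^2}\}.
\]
By Corollary~\ref{cor:zero}, this system is forward-flat at the origin. In the
proof of Proposition~\ref{prop:suf} one can take $b_1=b_2=0$, and \eqref{eq:y}
yields the flat output $y=(x^1,u^2)$.

\subsection{Sequences of Arbitrary Length}

At a regular equilibrium, a dimension count gives $\bar k-1\le n$. In general
there is no bound in terms of $n$ and $m$. For an integer $M\ge1$, consider
\[
x^{1,+}=\frac{x^2+x^1(u^1+u^2)+(x^1)^Mu^3}{1+u^2},\qquad x^{2,+}=u^1 .
\]
With $\xi=(x^1,u^2,u^3)$ we have $g^1=\xi^1$ and
$g^2=\theta^1(1+\xi^2)-\xi^1(\theta^2+\xi^2)-(\xi^1)^M\xi^3$. We claim that
\[
\Delta_k=\spn\bigl\{(x^1)^{M-k+1}\partial_{x^1},\ (x^1)^{M-k}\partial_{x^2}\bigr\},
\qquad k=1,\ldots,M .
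\]
Indeed, for $k=1$, and for $k>1$ by induction, \eqref{eq:rec2} states that
$(1+\xi^2)v^1(\theta)-\xi^1v^2(\theta)$ lies in the ideal generated by
$\theta^1-\xi^1$ and $(\xi^1)^{M-k+1}$. Setting $\xi^1=\theta^1$ and comparing
powers of $\xi^2$ proves the claim. Since $\partial_{x^2}\in\Delta_M$, every $v$
satisfies \eqref{eq:rec2} for $k=M+1$ with $b=0$. So the tests succeed, and the
least order of a parameterization is $M+1$, although $n=2$ and $m=3$.

\section{Conclusion}

For analytic submersive systems, the two geometric tests for forward-flatness
and their duality extend to all equilibria. The extended tests decide whether an
analytic flat output exists after adding redundant inputs, and they determine
the least order of a parameterization. At regular equilibria they coincide with
the known tests, and no inputs have to be added. At singular equilibria,
\eqref{eq:counter} shows that added inputs can be indispensable. We have not
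determined the least number of such inputs. In particular, outside the scope of
Corollary~\ref{cor:zero}, the tests are in general only necessary for the
forward-flatness of the given system. It also remains open whether
Theorem~\ref{thm:flat} has a counterpart at singular equilibria of systems that
are merely smooth.

\end{document}
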